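# A polynomial-time algorithm for Nash-Cournot equilibria with indivisible units in a fixed number of markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash-Cournot models in which $n$ firms supply $k$ markets whose inverse demand is affine with a symmetric slope matrix. Each firm has one fixed delivery profile in $\mathbb Q^k$, runs an integer number of units between $0$ and $m$, and has an arbitrary tabulated cost. We prove that an exact pure Nash equilibrium can be computed in time $(knm)^{O(k^2)}L^{O(1)}$, where $L$ is the input length. No convexity or monotonicity is assumed. In particular, a one-flip local minimum of a binary quadratic function can be found in polynomial time when its matrix is given as a diagonal matrix plus a matrix of fixed rank, although global minimization is NP-hard already for rank one.

**Mathematics Subject Classification (2010):** 91A10, 91B54, 90C33, 90C60.

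**Keywords:** Equilibrium problem, Nash-Cournot model, non-convex cost, local search, polynomial-time algorithm.

## 1. Introduction

Nash equilibria are commonly computed by solving an equilibrium problem [4]:

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \qquad EP(f,C)$$

Most algorithms for this problem rely on convexity and on some form of monotonicity. Electricity markets often have neither, because of economies of scale, start-up costs and indivisible generating units.

Hai and Thuong [7] proposed a Nash-Cournot model with concave production costs and a three-component splitting algorithm for it. Their convergence theorem assumes that $f$ is strongly pseudomonotone and that its components are convex in the second variable. Bigi and Passacantando [3] treat concave costs under convexity and monotonicity assumptions as well. This leaves a basic question: can a true equilibrium be computed efficiently when the non-convexity of the costs is unrestricted?

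We answer it for firms that choose how many identical units to run. Firm $i$ selects $x_i$ in a nonempty set $C_i\subset\{0,\dots,m\}$ and delivers $x_iw_i$ to $k$ markets, such as periods or price zones. Prices are affine with a symmetric slope matrix $B$. The game then has a potential [16] of the form

$$\Phi(x)=\sum_{i=1}^n c_i(x_i)+\sum_{i<j}\langle w_i,Bw_j\rangle x_ix_j \tag{1.1}$$

(see Example 4.1). Its equilibria are the solutions of $EP(f,C)$ with

$$C=C_1\times\dots\times C_n,\qquad f(x,y)=\sum_{i=1}^n\big(\Phi(y_i,x_{-i})-\Phi(x)\big). \tag{1.2}$$

An equilibrium always exists, but there are two obstacles to finding one. Minimizing $\Phi$ is NP-hard even for $k=m=1$. If $k$ is unrestricted, finding any equilibrium is complete for the local search class PLS [11], since the problem contains local Max-Cut [20].

Earlier positive results have other restrictions. The existence proofs of Novshek [18] and Kukushkin [12] allow non-convex costs but concern one market. Todd [21] and Abolhassani et al. [1] compute integer equilibria in one market with convex costs. Work on the complexity of multi-market competition [1, 8] concerns continuous quantities and convex costs. For non-convex aggregative games, Liu, Oudjane and Wan [13] obtain approximate equilibria, and branch-and-cut methods are developed in [5]. Approximate local optima can be found in great generality [19]. Finally, the polynomial algorithms for fixed-rank quadratic optimization [2, 9] do not allow an arbitrary additional diagonal term, which is present in (1.1).

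In this paper we prove that, for every fixed $k$, an exact solution of (1.2) can be computed in time polynomial in $n$, $m$ and the input length. The profiles $w_i$ may have arbitrary directions and exponentially different lengths, and $B$ may be indefinite. We know of no published polynomial algorithm for arbitrary profiles, even for $k=2$ and $m=1$. As a by-product, locally maximal cuts for squared Euclidean distances can be found in polynomial time in fixed dimension. That problem is PLS-complete in unrestricted dimension [14].

The method partitions each sublevel set of $\Phi$ into *clusters*, which no improving move can leave. We show that if a point is nearly optimal in its clusters at all higher levels, then its current cluster has an approximate description of polynomial size. This description allows us to optimize at the next lower level.

The paper has four further sections. Section 2 collects notation and elementary facts. Section 3 presents the algorithm and its analysis. Section 4 contains the applications, and Section 5 concludes.

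## 2. Preliminaries

Let $N=\{1,\dots,n\}$, $n\ge2$ and $k,m\ge1$. The input consists of the vectors $w_i\in\mathbb Q^k$, the symmetric matrix $B\in\mathbb Q^{k\times k}$ and the tables $c_i:C_i\to\mathbb Q$. Its binary length is $L$.

**Assumption 1.** All data are integers, and $w_i\neq0$ for all $i\in N$.

There is no loss of generality. Denominators can be cleared so that $\Phi$ is multiplied by a positive integer, and a firm with $w_i=0$ simply minimizes $c_i$.

**Definition 2.1.** Two points of $C$ are *$j$-neighbours* if they differ exactly in coordinate $j$.

Thus $x$ solves $EP(f,C)$ if and only if no neighbour of $x$ has a smaller potential.

**Definition 2.2.** Let $U\subset N$ and $y,z\in C$. The point $(p_U,y_{-U})$ agrees with $p$ on $U$ and with $y$ elsewhere. We put

$$F(U,y)=\{(p_U,y_{-U}):p\in C\},\qquad \sigma_U(p)=\sum_{i\in U}p_iw_i,$$

$$d_U(y,z)=\max_{p\in C}\big|\Phi(p_U,z_{-U})-\Phi(p_U,y_{-U})\big|.$$

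The function $d_U$ is a pseudometric that depends only on the coordinates outside $U$, and $d_\emptyset(y,z)=|\Phi(y)-\Phi(z)|$. A set is *$\delta$-separated* if its distinct points are at distance greater than $\delta$. A set $A$ *$\delta$-covers* a set $K$ if every point of $K$ is within distance $\delta$ of a point of $A$. For sets indexed by $U$, both notions refer to $d_U$.

**Definition 2.3.** For $M\subset N$, let

$$E(M)=\Big\{l\in N:\ w_l=\sum_{j\in M}t_jw_j \text{ for some real } t_j \text{ with }\sum_{j\in M}t_j^2\le1\Big\}.$$

Let $\mathcal S$ be the family of all sets $\{l\in N:\langle w_l,Pw_l\rangle\le1\}$, where $P$ is a real symmetric $k\times k$ matrix.

**Definition 2.4.** A *triple* $(T,i,S)$ consists of sets $T\subset S$ in $\mathcal S$ and an index $i\in S\setminus T$. Its *chain* is formed by the sets

$$T\cup\{i\}\cup(S\cap\{1,\dots,j\}),\qquad j=n,n-1,\dots,0,$$

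with repetitions omitted. The family $\mathcal U$ consists of $\emptyset$ and the sets of all chains.

A chain leads from $S$ to $T\cup\{i\}$ by deleting one element at a time. We shall use the following two lemmas.

**Lemma 2.5.** *Let $U\subset N$ and $y,z\in C$.*

(i) *There are $\alpha\in\mathbb R$ and $g\in\mathbb R^k$ such that*
$$\Phi(p_U,z_{-U})-\Phi(p_U,y_{-U})=\alpha+\langle g,\sigma_U(p)\rangle\quad\forall p\in C, \tag{2.1}$$
*and $d_U(y,z)$ is computable in polynomial time.*

(ii) *If $l\in U$ and $y_l=z_l$, then $d_{U\setminus\{l\}}(y,z)\le d_U(y,z)$.*

(iii) *A $\delta$-separated subset of a $d_U$-ball of radius $\rho$ has at most $(1+2\rho/\delta)^{k+1}$ points.*

*Proof.* The terms of $\Phi$ that involve only coordinates in $U$ cancel. This gives (2.1) with $g=B\sum_{j\notin U}(z_j-y_j)w_j$. The extreme values of an affine function on $C$ are found coordinatewise, so (i) holds. For (ii), restrict the maximum defining $d_U$ to points with $p_l=y_l$. By (2.1), $C$ maps with preservation of distances into a normed space of dimension at most $k+1$. Comparing volumes of balls in that space gives (iii). □

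**Lemma 2.6.** *The following statements hold.*

(i) *$E(\emptyset)=\emptyset$, and $M\subset E(M)\subset E(M')$ whenever $M\subset M'$.*

(ii) *$E(M)$ belongs to $\mathcal S$ and is computable in polynomial time.*

(iii) *$\mathcal S\subset\mathcal U$. Both families have $n^{O(k^2)}$ members and can be listed in time $n^{O(k^2)}L^{O(1)}$.*

(iv) *If $M\ne\emptyset$, there is a nonempty $J\subset M$ such that the vectors $w_j$, $j\in J$, are linearly independent and every $w_l$, $l\in E(M)$, is a combination of them with coefficients in $[-n,n]$.*

*Proof.* Part (i) is immediate. Let $P_M=\sum_{j\in M}w_jw_j^T$, with pseudoinverse $P_M^+$. By the formula for the minimum norm solution of a linear system, $l\in E(M)$ if and only if $w_l$ lies in the range of $P_M$ and $\langle w_l,P_M^+w_l\rangle\le1$. Adding to $P_M^+$ a large multiple of the orthogonal projection onto $\ker P_M$ proves (ii).

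The symmetric matrices form a space of dimension $r=k(k+1)/2$. For small $t>0$, distinct members of $\mathcal S$ come from distinct open cells of the arrangement of the hyperplanes $\langle w_l,Pw_l\rangle=1+t$. There are at most $(n+1)^r$ such cells [15, Section 6.1]. The traces of $\mathcal S$ on $\{1,\dots,l\}$ can be listed successively for $l=1,\dots,n$ by linear programming. Every nonempty $S\in\mathcal S$ lies in the chain of a triple $(\emptyset,i,S)$. This proves (iii).

For (iv), choose among the vectors $w_j$, $j\in M$, a basis of their span with maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis. The claim now follows from the definition of $E(M)$. □

## 3. Cluster scaling algorithm

We first define the clusters. Informally, a set of firms is declared free when its profiles lie in the ellipsoid generated by firms that are already known to be able to move below a given level $\tau$.

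**Definition 3.1.** Fix $\tau\in\mathbb R$. The sets $G_\tau(S)\subset C$, $S\in\mathcal S$, are defined by induction on $|S|$.

1. $G_\tau(\emptyset)=\{y\in C:\Phi(y)\le\tau\}$.
2. $M_\tau(T,y)$ is the set of $j\in N$ for which some $p\in G_\tau(T)\cap F(T,y)$ has a $j$-neighbour $q$ with $\Phi(q)\le\tau$. The pair $(p,q)$ is a *witness* for $j$.
3. A triple $(T,i,S)$ is a *$\tau$-step at $y$*, from $T$ to $S$, if $y\in G_\tau(T)$ and
$$S\subset E\big(M_\tau(T,y)\cap(T\cup\{i\})\big). \tag{3.1}$$
4. For $S\neq\emptyset$, $G_\tau(S)$ is the set of points at which some $\tau$-step ends in $S$.

By induction, $G_\tau(S)\subset G_\tau(\emptyset)$, and both $G_\tau(S)$ and $M_\tau(S,y)$ increase with $\tau$. Also, $y\in G_\tau(S)$ if and only if $\Phi(y)\le\tau$ and a sequence of $\tau$-steps at $y$ leads from $\emptyset$ to $S$.

A $\tau$-step $(T,i,S)$ at $y$ is a $\tau$-step at every point of $G_\tau(T)\cap F(T,y)$. Hence, for such a step,

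$$G_\tau(T)\cap F(T,y)\subset G_\tau(S)\cap F(S,y),\qquad M_\tau(T,y)\subset M_\tau(S,y). \tag{3.2}$$

**Lemma 3.2.** *Let $\Phi(y)\le\tau$. All maximal sequences of $\tau$-steps at $y$ starting from $\emptyset$ end in the same set $W=W_\tau(y)$. The cluster*

$$K_\tau(y):=G_\tau(W)\cap F(W,y)$$

*has the following properties.*

(i) *If $y\in G_\tau(S)$, then $G_\tau(S)\cap F(S,y)\subset K_\tau(y)$.*

(ii) *If $z\in K_\tau(y)$, then $W_\tau(z)=W$ and $K_\tau(z)=K_\tau(y)$.*

(iii) *Every neighbour $z$ of $y$ with $\Phi(z)\le\tau$ belongs to $K_\tau(y)$.*

(iv) *$K_\tau(y)\subset K_{\tau'}(y)$ for $\tau'\ge\tau$.*

*Proof.* We use Newman's confluence argument [17]. Let $(T,i_1,S_1)$ and $(T,i_2,S_2)$ be $\tau$-steps at $y$, and put

$$S_3=E\big(M_\tau(T,y)\cap(T\cup\{i_1,i_2\})\big).$$

By Lemma 2.6, $S_3\in\mathcal S$ and $S_1\cup S_2\subset S_3$. Suppose that $S_1\ne S_3$. Take $i=i_2$ if $i_2\notin S_1$, and any $i\in S_3\setminus S_1$ otherwise. Then $T\cup\{i_1,i_2\}\subset S_1\cup\{i\}$, so (3.2) shows that $(S_1,i,S_3)$ is a $\tau$-step at $y$. The same argument applies to $S_2$. Thus $S_3$ is reached from each of $S_1$ and $S_2$ in at most one step.

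Steps strictly enlarge the set. By downward induction on $|T|$, all maximal sequences starting from $T$ therefore have the same end. This defines $W$.

If $y\in G_\tau(S)$, a sequence of steps at $y$ leads from $S$ to $W$, and (3.2) gives (i). If $z\in K_\tau(y)$, then $z\in G_\tau(W)$ and $F(W,z)=F(W,y)$. So no step at $z$ starts from $W$, which gives (ii). If $z$ is a $j$-neighbour of $y$ with $\Phi(z)\le\tau$, then $(\emptyset,j,E(\{j\}))$ is a $\tau$-step at both points, and (iii) follows from (i). Finally, (iv) follows from (i) at level $\tau'$ with $S=W_\tau(y)$. □

Steps survive a change of the coordinates that take no part in them.

**Lemma 3.3.** *Let $d_U(y,z)\le\Delta$, and write $\tilde p=(p_U,z_{-U})$ for $p\in F(U,y)$. If $(T,i,S)$ is a $\tau$-step at $p\in F(U,y)$ and $T\cup\{i\}\subset U$, then it is a $(\tau+\Delta)$-step at $\tilde p$.*

*Proof.* We use induction on $|T|$. Every $u\in G_\tau(T)\cap F(U,y)$ satisfies $\tilde u\in G_{\tau+\Delta}(T)$. For $T=\emptyset$ this follows from the definition of $d_U$. Otherwise it follows from the induction hypothesis, applied to a step at $u$ that ends in $T$. In particular, $\tilde p\in G_{\tau+\Delta}(T)$.

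Let $(u,q)$ be a witness for $j\in M_\tau(T,p)\cap(T\cup\{i\})$. Since $j\in U$, both points lie in $F(U,y)$. Hence $(\tilde u,\tilde q)$ is a witness for $j\in M_{\tau+\Delta}(T,\tilde p)$, and (3.1) is preserved. □

From now on, let

$$R=5kn^2m,\qquad \eta=\frac1{4R}.$$

**Definition 3.4.** Let $H>0$. A point $x\in C$ is *$H$-stable* if, for each $H'\in\{H,2H,4H,\dots\}$,

$$\Phi(y)\ge\Phi(x)-\eta H'\quad\forall y\in K_{\Phi(x)+H'}(x).$$

By Lemma 3.2(iv), an $H$-stable point satisfies

$$\Phi(y)\ge\Phi(x)-2\eta t\quad\forall t\ge H,\ \forall y\in K_{\Phi(x)+t}(x). \tag{3.3}$$

For nonempty $U\in\mathcal U$, let $K_\tau(x,U)$ be the set of $y\in K_\tau(x)$ such that $U$ lies in the chain of some $\tau$-step at $y$. Put $K_\tau(x,\emptyset)=K_\tau(x)$. These sets increase with $\tau$ and depend on $x$ only through its cluster.

The next lemma is the main estimate.

**Lemma 3.5.** *There is a number $\nu=(knm)^{O(k^2)}$, depending only on $k,n,m$, with the following property. If $x$ is $H$-stable, $\tau=\Phi(x)+H$ and $U\in\mathcal U$, then every $H/8$-separated subset of $K_\tau(x,U)$ has at most $\nu$ points.*

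*Proof.* On $K_\tau(x)$ the potential ranges over an interval of length at most $2H$. This settles the case $U=\emptyset$, so let $U\neq\emptyset$.

For each $y\in K_\tau(x,U)$, fix a $\tau$-step $(T,i,S)$ at $y$ whose chain contains $U$. Put $M=M_\tau(T,y)\cap(T\cup\{i\})$. Then $M\subset U\subset S\subset E(M)$, so $M\neq\emptyset$. Choose $J\subset M$ by Lemma 2.6(iv), and choose a witness $(p^j,q^j)$ for each $j\in J$.

In the basis $(w_j)_{j\in J}$, all vectors $\sigma_U(p)$ and all their differences have coordinates in $[-n^2m,n^2m]$. The *type* of $y$ consists of $S$, $J$, and the coordinates of $\sigma_U(p^j)$ and $\sigma_U(q^j)$, $j\in J$, rounded down to multiples of $1/(4k)$. The number of types is at most

$$|\mathcal S|\,(n+1)^k\,(8kn^2m+2)^{2k^2}. \tag{3.4}$$

Let $y$ and $z$ have the same type, and put $\Delta=d_U(y,z)$. We show that $\Delta\le3RH$. Let $D(p)=\alpha+\langle g,\sigma_U(p)\rangle$ be the function (2.1), and set

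$$\gamma=H+2\eta(H+\Delta),\qquad \mu=\max_{j\in J}|\langle g,w_j\rangle|.$$

Consider a witness $(p^j,q^j)$ chosen for $y$, and use the notation of Lemma 3.3. The step chosen for $y$ is also a step at $p^j$, so that lemma gives $\tilde p^j\in G_{\tau+\Delta}(S)$. Moreover, $\tilde p^j\in F(S,z)$. Since the types agree, $z\in G_{\tau+\Delta}(S)$. Lemma 3.2 now yields

$$\tilde p^j\in K_{\tau+\Delta}(z)=K_{\tau+\Delta}(x).$$

The neighbour $\tilde q^j$ has potential at most $\tau+\Delta$, so it lies in the same cluster. By (3.3), for $p\in\{p^j,q^j\}$,

$$D(p)=\Phi(\tilde p)-\Phi(p)\ge\Phi(x)-2\eta(H+\Delta)-\tau=-\gamma.$$

Exchanging $y$ and $z$ gives $D(p')\le\gamma$ for the corresponding witness point $p'$ of $z$. Equality of the types also gives $|D(p)-D(p')|\le\mu/4$. Hence

$$-\gamma\le D(p)\le\gamma+\mu/4,\qquad p\in\{p^j,q^j\},\ j\in J. \tag{3.5}$$

The difference $D(q^j)-D(p^j)$ equals $\langle g,w_j\rangle$ times a nonzero integer. So (3.5) implies $\mu\le2\gamma+\mu/4$, and thus $\mu\le3\gamma$. Comparing an arbitrary point of $C$ with one of the points $p^j$, we obtain

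$$\Delta\le\gamma+\mu/4+kn^2m\,\mu\le R\gamma=RH+\tfrac12(H+\Delta).$$

Therefore $\Delta\le(2R+1)H\le3RH$.

By Lemma 2.5(iii), an $H/8$-separated set has at most $(1+48R)^{k+1}$ points of each type. Together with (3.4) and Lemma 2.6(iii), this proves the lemma. □

Next we show that coarse covers of the sets $K_\tau(x,U)$ suffice to optimize over the cluster and to compute finer covers.

**Lemma 3.6.** *Let $\Phi(x)\le\tau$, $H>0$, $\varepsilon=\eta H/8$ and $\tau'=\tau+6\varepsilon$, with $\tau$ and $H$ rational. Suppose that, for each $U\in\mathcal U$, a list $A(U)\subset C$ is given that $H$-covers $K_\tau(x,U)$. Then one can compute*

(i) *a point $\hat x\in K_{\tau'}(x)$ with $\Phi(\hat x)\le\min_{K_\tau(x)}\Phi+2\varepsilon$;*

(ii) *lists $\hat A(U)\subset K_{\tau'}(x,U)$ that $2\varepsilon$-cover $K_\tau(x,U)$.*

*The running time is polynomial in $(knm)^{k^2}$, $L$, the lengths of the given lists, and the binary lengths of $\tau$ and $H$.*

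*Proof.* Put $\delta=\varepsilon/n$. Write $a^{l,v}$ for the point $a$ with coordinate $l$ set to $v\in C_l$.

*The graph.* We construct lists $Y(U)$, $U\in\mathcal U$, in order of decreasing $|U|$. The candidates for $Y(U)$ are $x$ and those points $a^{l,v}$, with $l\notin U$, $U\cup\{l\}\in\mathcal U$ and $a\in Y(U\cup\{l\})$, that are within distance $2H$ of $A(U)$. Let $Y(U)$ be a maximal $\delta$-separated set of candidates containing $x$, chosen greedily. By Lemma 2.5(iii),

$$|Y(U)|\le1+|A(U)|\,(1+128nR)^{k+1}.$$

Form a directed graph with vertices $(U,a)$, $a\in Y(U)$. For $l\in U$, there is an arc with label $(l,v)$ from $(U,a)$ to $(U\setminus\{l\},b)$ whenever $d_{U\setminus\{l\}}(a^{l,v},b)\le\delta$. A path *agrees with* $y$ if all its labels have the form $(l,y_l)$. A vertex $(U,a)$ *tracks* $y$ if

$$d_U(y,a)\le(n-|U|)\delta.$$

We need two facts.

(T1) If the first vertex of a path tracks $y$ and the path agrees with $y$, then all its vertices track $y$. This follows from Lemma 2.5(ii) and the triangle inequality.

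(T2) Suppose that $(U,a)$ tracks $y$, $l\in U$, $U'=U\setminus\{l\}\in\mathcal U$ and $y\in K_\tau(x,U')$. Then an arc with label $(l,y_l)$ leaves $(U,a)$. Indeed, $d_{U'}(y,a^{l,y_l})\le\varepsilon\le H$, so $a^{l,y_l}$ is a candidate for $Y(U')$ and is within $\delta$ of that list.

*Admissible paths.* We define admissible paths from $(S,a)$, $S\in\mathcal S$, by induction on $|S|$. The one-vertex path $(\emptyset,a)$ is admissible if $\Phi(a)\le\tau+\varepsilon$.

Let $T\in\mathcal S$, and let $e$ be an arc from $(T\cup\{i\},a')$ to $(T,b)$. For an admissible path $\pi$ from $(T,b)$, let $(\emptyset,b_\pi)$ be its last vertex. Let $p_\pi$ be the point given on $T\cup\{i\}$ by the labels of $e$ and $\pi$, and elsewhere by $a'$. Define $\hat M(e)$ as the set of $j\in T\cup\{i\}$ such that

$$\Phi(b_\pi)+\Phi(q)-\Phi(p_\pi)\le\tau+3\varepsilon \tag{3.6}$$

for some such $\pi$ and some $j$-neighbour $q$ of $p_\pi$.

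For $S\ne\emptyset$, a path from $(S,a)$ is admissible if, for some triple $(T,i,S)$, it runs through the chain of the triple, takes an arc $e$ to a vertex $(T,b)$ with $S\subset E(\hat M(e))$, and continues as an admissible path from $(T,b)$.

The test (3.6) has a small error. Suppose that the first vertex of $e$ tracks $y$ and that $e$ agrees with $y$. Let $p^\circ$ and $q^\circ$ be obtained from $p_\pi$ and $q$ by replacing their coordinates outside $T\cup\{i\}$ with those of $y$. Then $p^\circ\in F(T,y)$, and by (T1) both $(T,b)$ and $(\emptyset,b_\pi)$ track $p^\circ$. Each of the differences $\Phi(b_\pi)-\Phi(p^\circ)$, $\Phi(p^\circ)-\Phi(p_\pi)$ and $\Phi(q)-\Phi(q^\circ)$ is at most $\varepsilon$ in absolute value. Hence

$$\big|\Phi(b_\pi)+\Phi(q)-\Phi(p_\pi)-\Phi(q^\circ)\big|\le3\varepsilon. \tag{3.7}$$

*Correctness of the paths.* Let $S\in\mathcal S$ and let $(S,a)$ track $y$. We claim the following.

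(a) If $y\in K_\tau(x)$ and a sequence of $\tau$-steps at $y$ leads from $\emptyset$ to $S$, then some admissible path from $(S,a)$ agrees with $y$ and runs through the chains of these steps.

(b) If an admissible path from $(S,a)$ agrees with $y$, then $y\in G_{\tau'}(S)$, and the triples used by the path are $\tau'$-steps at $y$.

Both claims are clear for $S=\emptyset$. We proceed by induction on $|S|$.

For (a), let $(T,i,S)$ be the last step. We have $y\in K_\tau(x,U)$ for every $U$ in its chain, and also for $U=T$. By (T1) and (T2), a path agreeing with $y$ runs through the chain and takes an arc $e$ to a vertex $(T,b)$ that tracks $y$.

Let $(p^\circ,q^\circ)$ be a witness for $j\in M_\tau(T,y)\cap(T\cup\{i\})$. By Lemma 3.2, $p^\circ\in K_\tau(x)$. Since $p^\circ\in G_\tau(T)$ and $(T,b)$ tracks $p^\circ$, the induction hypothesis gives an admissible path $\pi$ from $(T,b)$ that agrees with $p^\circ$. By (3.7), $j\in\hat M(e)$. Thus (3.1) implies $S\subset E(\hat M(e))$. The induction hypothesis for $y$ supplies the rest of the required path.

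For (b), let $(T,i,S)$ and $e$ be as in the definition of the path. By (T1) and induction, $y\in G_{\tau'}(T)$ and the later triples of the path are $\tau'$-steps at $y$. Let $j\in\hat M(e)$, with $\pi$ and $q$ satisfying (3.6). Induction gives $p^\circ\in G_{\tau'}(T)$, and (3.7) gives $\Phi(q^\circ)\le\tau'$. Hence $\hat M(e)\subset M_{\tau'}(T,y)\cap(T\cup\{i\})$, so $(T,i,S)$ is a $\tau'$-step at $y$.

*The output.* Call $S\in\mathcal S$ a *root* if some admissible path from $(S,x)$ agrees with $x$. Let $\mathcal P$ be the set of admissible paths from $(S,x)$, over all roots $S$.

The labels of such a path determine a point $y\in F(S,x)$, which is tracked by every vertex of the path. By (b), both $x$ and $y$ lie in $G_{\tau'}(S)$, so $y\in K_{\tau'}(x)$. By (b) again, $y\in K_{\tau'}(x,U)$ for every vertex $(U,a)$ of the path.

Conversely, (a) shows that $W=W_\tau(x)$ is a root. Let $y\in K_\tau(x,U)$. Then $(W,x)$ tracks $y$. By Lemma 3.2, every $\tau$-step at $y$ is part of a sequence from $\emptyset$ to $W$. So (a) gives a path in $\mathcal P$ that determines $y$ and contains a vertex $(U,a)$.

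Let $\hat x$ be determined by a path in $\mathcal P$ whose last vertex has the smallest potential. For each vertex $(U,a)$ lying on a path in $\mathcal P$, choose one such path and put its point in $\hat A(U)$. Since tracking has error at most $\varepsilon$, (i) and (ii) follow.

*The running time.* Record with each vertex the triple whose chain is being traversed. The admissible paths then become the paths to designated end vertices in an acyclic graph whose size is within the stated bound. We build this graph in order of increasing $|S|$.

To test (3.6), fix $j$ and the distinct values $v,v'$ of coordinate $j$ in $p_\pi$ and $q$. Then

$$\Phi(q)-\Phi(p_\pi)=c_j(v')-c_j(v)+(v'-v)\sum_{l\ne j}\langle w_j,Bw_l\rangle(p_\pi)_l .$$

This is a constant plus a sum of costs attached to the labels of $\pi$, while $\Phi(b_\pi)$ is a cost on the last vertex. After discarding arcs that give coordinate $j$ a value other than $v$, the test is a shortest path problem in the part of the graph already built. The roots and the outputs are found by reachability computations. □

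We can now state the algorithm.

**Algorithm 3.7.** (Cluster scaling algorithm)

**Step 0.** Choose $x^0\in C$. Set $x:=x^0$ and $A(U):=\{x\}$ for $U\in\mathcal U$. Let $H\geq1$ be the least power of two such that

$$\eta H\ge2\sum_i\max_{C_i}|c_i|+2m^2\sum_{i<j}|\langle w_i,Bw_j\rangle|.$$

**Step 1.** If $H=1$, return $x$.

**Step 2.** Compute $\hat x$ and the lists $\hat A(U)$ by Lemma 3.6 with $\tau=\Phi(x)+H/2$. If $\Phi(\hat x)<\Phi(x)-\eta H/4$, set $x:=\hat x$ and repeat **Step 2**.

**Step 3.** For each $U\in\mathcal U$, replace $A(U)$ by a maximal $H/8$-separated subset of $\hat A(U)$, chosen greedily. Set $H:=H/2$ and go to **Step 1**.

**Theorem 3.8.** *Let $\Phi$, $f$ and $C$ be given by (1.1) and (1.2), with rational data, symmetric $B$, and nonempty sets $C_i\subset\{0,\dots,m\}$. After the normalization of Assumption 1, Algorithm 3.7 returns an exact solution $x^*$ of $EP(f,C)$ with $\Phi(x^*)\le\Phi(x^0)$. It uses $(knm)^{O(k^2)}L^{O(1)}$ bit operations.*

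*Proof.* We prove that the following conditions hold whenever Step 1 is entered.

(I.1) The point $x$ is $H$-stable.

(I.2) For each $U\in\mathcal U$, the list $A(U)$ has at most $\nu$ points and $H$-covers $K_{\Phi(x)+H}(x,U)$.

Initially $\eta H\ge\max\Phi-\min\Phi$, so both conditions hold. Assume that they hold at the start of a round. Denote the current point by $z$, and put $\theta=\Phi(z)+H$.

Throughout Step 2 we have

$$x\in K_\theta(z),\qquad \Phi(x)\le\Phi(z). \tag{3.8}$$

This is true at the first call. If it holds before a call, then $\tau'=\Phi(x)+H/2+3\eta H/4\le\theta$. By Lemma 3.2,

$$K_\tau(x,U)\subset K_{\tau'}(x,U)\subset K_\theta(z,U). \tag{3.9}$$

Thus (I.2) supplies the hypothesis of Lemma 3.6, and $\hat x\in K_\theta(z)$. So (3.8) is preserved.

By (I.1), $\Phi\ge\Phi(z)-\eta H$ on $K_\theta(z)$. Each replacement of $x$ lowers the potential by more than $\eta H/4$. Hence Step 2 makes at most four calls. At the last one,

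$$\min_{K_{\Phi(x)+H/2}(x)}\Phi\ge\Phi(\hat x)-\frac{\eta H}4\ge\Phi(x)-\frac{\eta H}2.$$

For $H'\in\{H,2H,\dots\}$, (3.8) and Lemma 3.2 give

$$K_{\Phi(x)+H'}(x)\subset K_{\Phi(z)+H'}(z).$$

On the latter set, $\Phi\ge\Phi(z)-\eta H'\ge\Phi(x)-\eta H'$. Therefore $x$ is $H/2$-stable.

By (3.9), each new list $A(U)$ is an $H/8$-separated subset of $K_\theta(z,U)$. Lemma 3.5, applied to $z$, bounds its size by $\nu$. The list covers $K_{\Phi(x)+H/2}(x,U)$ within distance $\eta H/4+H/8\le H/2$. This proves (I.1) and (I.2) for the next round.

At termination $x$ is $1$-stable. A neighbour $y$ with $\Phi(y)<\Phi(x)$ would lie in $K_{\Phi(x)+1}(x)$ by Lemma 3.2(iii). It would then satisfy

$$\Phi(x)-\eta\le\Phi(y)<\Phi(x).$$

This is impossible, because $\Phi$ is integer-valued and $\eta<1$. Hence $x$ solves $EP(f,C)$, and the potential has never increased.

The number of rounds is polynomial in $L$ and $\log(knm)$. Each round makes at most four calls to Lemma 3.6, with lists of length at most $\nu$. The time bound follows. □

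**Remark 3.9.** (a) Unless every problem in PLS is solvable in polynomial time, the bound cannot be polynomial in $k$ as well. Taking $k=n$, $m=1$ and the unit vectors as the $w_i$ gives every instance of local Max-Cut [20].

(b) The bound is polynomial in $m$, not in $\log m$. Lemma 3.5 uses the fact that all moves of a firm are parallel and differ in length by a factor of at most $m$. The theorem does not cover firms with several decision variables, or general continuous production levels.

(c) Keeping one representative of nearby states is the trimming idea of knapsack approximation schemes [10], and halving a tolerance in local search is used in [19]. Here Lemma 3.5 bounds the number of states independently of the accuracy, which makes an exact solution possible.

(d) The exponent is large. Theorem 3.8 is a complexity result, and we make no claim about practical running times.

## 4. Examples

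This section applies Theorem 3.8 to electricity markets and to two problems of combinatorial optimization.

**Example 4.1.** (*Nash-Cournot model with indivisible units and arbitrary costs*)
Consider $n$ companies and $k$ periods or price zones. One generating unit of company $j$ delivers $w_j\in\mathbb Q^k$. Running $x_j\in C_j\subset\{0,\dots,m\}$ units costs $h_j(x_j)$. The table $h_j$ may combine a concave production cost and a convex environmental cost, as in [7], with start-up costs.

The price vector and the profits are

$$p(x)=p^0-B\sum_{l=1}^nx_lw_l,\qquad \xi_j(x)=x_j\langle p(x),w_j\rangle-h_j(x_j),$$

where $B$ is symmetric and all data are rational. Independent markets correspond to a diagonal $B$. Put

$$c_j(t)=h_j(t)-t\langle p^0,w_j\rangle+t^2\langle w_j,Bw_j\rangle.$$

With $\Phi$ as in (1.1), we have

$$\xi_j(x)-\xi_j(y_j,x_{-j})=\Phi(y_j,x_{-j})-\Phi(x).$$

Hence Algorithm 3.7 returns a pure Nash equilibrium: no company gains by switching to any of its production levels. For fixed $k$, the time is polynomial in $n$, $m$ and the input length.

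Some continuous models are covered too. Suppose that company $j$ may choose any $t\in[0,m_j]$, where $m_j\le m$ is an integer. Suppose also that $h_j$ is continuous, that its values at the integers are given rationals, and that

$$t\mapsto h_j(t)+t^2\langle w_j,Bw_j\rangle$$

is concave between consecutive integers. The profit of the company is then convex on each such interval, so it always has an integer best response. The computed point is therefore an exact equilibrium of the continuous game.

**Example 4.2.** (*Binary quadratic functions*)
Consider $x^T(Z^TBZ+\Lambda)x+\langle c,x\rangle$ on $\{0,1\}^n$. Here $Z$ is a $k\times n$ matrix, $B$ is symmetric, $\Lambda$ is diagonal, and all are given with rational entries, as is $c$. This function has the form (1.1), with the columns of $Z$ as profiles and $2B$ in place of $B$. A one-flip local minimum is therefore computable in time $(kn)^{O(k^2)}L^{O(1)}$.

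A global minimum cannot be expected. For $k=1$, the class contains, up to a constant, the function $(\sum_iw_ix_i-t)^2$, whose minimum decides the subset sum problem.

**Example 4.3.** (*Squared Euclidean Max-Cut*)
Given $u_1,\dots,u_n\in\mathbb Q^d$, assign the weight $b_{ij}=\|u_i-u_j\|^2$ to each pair. We seek a cut whose weight cannot be increased by moving one point. This problem is PLS-complete when $d$ is part of the input [14], and a smoothed analysis of local search for it is given in [6]. Let

$$w_i=(\|u_i\|^2,\,1,\,u_i)\in\mathbb Q^{d+2},\qquad B=\begin{pmatrix}0&2&0\\2&0&0\\0&0&-4I_d\end{pmatrix},\qquad c_i(t)=-t\sum_{j\ne i}b_{ij}.$$

Then $\langle w_i,Bw_j\rangle=2b_{ij}$, so on $\{0,1\}^n$

$$-\Phi(x)=\sum_{i<j}b_{ij}(x_i+x_j-2x_ix_j)$$

is the weight of the cut. For every fixed $d$, Theorem 3.8 gives a locally maximal cut in worst-case polynomial time.

## 5. Conclusion

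We have shown that arbitrary non-convex costs do not prevent the exact computation of a Nash-Cournot equilibrium in polynomial time. This holds when the number of markets is fixed, the inverse demand is affine and symmetric, and each firm runs a polynomially bounded number of identical units. The proof replaces monotonicity by a bound on the number of essentially different subproblems in a stable cluster. The same algorithm finds local minima of binary quadratic functions given in diagonal plus fixed-rank form. We do not know whether the running time can be improved to $g(k)(nmL)^{O(1)}$ for some function $g$.
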